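# THE PRICE OF NOT SEPARATING: MEMORY, PASSES AND ACCURACY IN BLIND SOURCE EXTRACTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Extracting $P\le N/2$ of $N$ independent sources is cheaper than separating all of them. This paper quantifies what the saving costs in accuracy. We consider arbitrary algorithms that make $p$ passes over $n$ samples of an orthogonal mixture with $m$ bits of memory. Their best error for a wanted source is written as $(N-1)/(n(\gamma+g))$, where $\gamma$ is the Fisher non-Gaussianity of that source and $g$ is the gain drawn from the others. We prove that $g$ has order $\min\{1,pm/N^2\}$ if the wanted source is bounded, and the same order up to a logarithm if it has Gaussian tails. This holds for a fixed finite set of known, regular, non-Gaussian laws, with unwanted sources that are bounded signals in Gaussian noise, polynomially many samples, and enough memory to store the answer. The lower bound on the error needs no hardness conjecture. It is matched by an algorithm that keeps coarse copies of a changing random subset of the unwanted directions.

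## 1. INTRODUCTION

Blind Source Separation (BSS) recovers all the independent components of a linear mixture. With large sensor arrays only a few components are usually of interest, and Blind Source Extraction (BSE) seeks those alone. Building on deflation [2], on Huber's projection indices [3] and on Amari's algorithm [4], Cruces, Cichocki and Amari [1] gave criteria for extracting any number $P$ of the $N$ sources simultaneously. Their algorithm updates $NP$ numbers instead of $N^2$. This saving is a main reason for preferring BSE, and it raises the question of how accurate such a method can be.

Let $\gamma_j$ be the Fisher information of the normalized source $j$, minus one. For an orthogonal mixture, the Cramér–Rao bound on the error of source $i$ is

$$\frac1n\sum_{j\ne i}\frac1{\gamma_i+\gamma_j}.\tag{1}$$

Classical one-unit methods reach at best

$$\frac{N-1}{n\gamma_i},\tag{2}$$

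which is the bound for a Gaussian background [5, 6]. Kautský et al. [6] showed that extraction has the same Cramér–Rao bound as separation once the non-Gaussian background is modelled. Methods have been proposed to exploit that background without separating it [7]. It is natural to hope that some inexpensive method attains (1).

Existing resource bounds do not decide this. Those of [8, 9] concern finding or detecting one non-Gaussian direction in a Gaussian background, which needs little memory when $n$ is a large power of $N$. A quadratic memory threshold is known for nearly noiseless regression [10]. Fisher information has been bounded under communication constraints [11] and, for a Gaussian mean, under memory constraints [12]. In our problem every single source can be found with little memory, and only the finer accuracy is at stake.

In this paper we show that, under the conditions of Section 2, the passage from (2) to (1) is governed by the product of memory and passes. If $pm=o(N^2)$ and $P=o(N)$, no algorithm asymptotically improves on (2), however long the record. Up to $pm=N^2$, the gain grows in proportion to $pm/N^2$, with a logarithmic gap for unbounded wanted sources. If $pm/N^2\to\infty$ and $P=o(N)$, the value (1) is attained.

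The lower bound starts from the usual reduction of memory to communication (see [8]) and the van Trees inequality [13]. Its central lemma is related to the correlation bound of Hadar et al. [14]. The additional difficulty here is that the data and the unknown mixing matrix are strongly dependent.

Section 2 fixes the model and Section 3 proves the lower bound. Section 4 describes the algorithm. Section 5 analyses it and states the resulting trade-off, Theorem 3. Section 6 gives examples and Section 7 concludes.

## 2. SIGNAL MODEL AND NOTATION

We observe $n$ independent samples of

$$x=As,\tag{3}$$

where $A=[a_1,\dots,a_N]$ is orthogonal and the sources are independent, with zero mean and unit variance. The first $P\le N/2$ sources are *wanted* and the other $d=N-P$ are *unwanted*. The source laws belong to a fixed finite set. Positive constants $c,C$ depend only on that set.

For a source with density $q_j$, put

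$$\varphi_j(t)=-q_j'(t)/q_j(t)-t,\qquad \gamma_j=E\varphi_j(s_j)^2 .$$

Then $E[\varphi_j(s_j)f(s_j)]=E[f'(s_j)-s_jf(s_j)]$, so $\varphi_j$ is orthogonal to affine functions. We use three conditions.

**A1.** Each wanted source has finite Fisher information. Each unwanted source is the sum of a nondegenerate Gaussian variable and an independent variable.

**A2.** That independent variable is bounded.

**A3.** No source is Gaussian. Each wanted source has tails bounded by $Ce^{-ct^2}$. For every $k\ge2$, its function $\varphi_i$ is within $1/k$ in $L^2(q_i)$ of a smooth $f$ with $|f(0)|+\|f'\|_\infty+\|f''\|_\infty\le k^C$.

An *algorithm* keeps a state of $m\ge N$ bits and reads the samples in order, $p$ times. Each new state is an arbitrary measurable function of the old state, the current sample, the time and a random seed. The output is a function of the final state and the seed. The algorithm may know all the source laws. Its *budget* is

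$$\beta=pm/N^2 .$$

To fix the order and signs of the wanted sources, we assume $|a_i-e_i|\le1/2$ for $i\le P$, where $e_i$ are the coordinate vectors. Define

$$R_i=\inf_{\text{algorithms}}\ \sup_A\ E|\hat a_i-a_i|^2 .\tag{4}$$

This is also the minimax mean square error of $\hat a_i^Tx$ as an estimate of $s_i$ on a new sample.

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $D$ for the Kullback–Leibler divergence. A law $\nu$ satisfies $T_2(K)$ if $W_2^2(\mu,\nu)\le K\,D(\mu\|\nu)$ for all $\mu$, where $W_2$ is the Wasserstein distance. We use the following standard facts.

- A density $e^{-v}$ with $\nabla^2v\succeq\rho I$ has spectral gap at least $\rho$ and satisfies $T_2(2/\rho)$. Tilting it by $e^{z^Tu}$ moves it by at most $|z|/\rho$ in $W_2$. Adding a bounded $v_1$ to $v$ reduces the gap by at most a factor $e^{\operatorname{osc}v_1}$ [15].
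- Haar measure on $SO(k)$, $k\ge3$, satisfies $T_2(C/k)$ [15, 16]. Wiener measure on $[0,t]$ satisfies $T_2(2t)$ for the uniform norm in every dimension [17].
- A $k\times l$ matrix with independent centred entries and uniformly Gaussian-bounded tails has norm at most $C(\sqrt k+\sqrt l+t)$, except with probability $2e^{-t^2/2}$. For standard Gaussian entries and $k\le l$, all singular values are within $\sqrt k+t$ of $\sqrt l$, with the same exception [18].

## 3. A LOWER BOUND FOR ALL EXTRACTION ALGORITHMS

The term $\gamma_j$ in (1) comes from applying $\varphi_j$ to an unwanted source, which seems to require knowing its direction. The next theorem limits every possible way around this requirement.

**Theorem 1** *Under A1, there is a bounded function $\varepsilon$, depending only on the set of laws and tending to $0$ at $0$, such that for all $n,p,m$ and $i\le P$,*

$$R_i\ge\frac{N-P}{n(\gamma_i+\varepsilon(\beta))+CN}.\tag{5}$$

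*Under A1 and A2 one can take*

$$\varepsilon(\beta)=C\inf_{T\ge0}\big\{T^2\beta+E[s_i^2\,1_{|s_i|>T}]\big\}.\tag{6}$$

The proof occupies the rest of this section.

### 3.1. Reduction to one block

Fix the other wanted columns at $a_k=e_k$. Their sources can be simulated from the seed, so $d+1$ sources remain. Number the wanted one $0$ and the others $1,\dots,d$. Draw $A\in O(d+1)$ with density $\pi\propto(a_0^Te_0-7/8)_+^4$ relative to Haar measure. We bound the average risk, so we may fix the seed.

Cut the record into blocks of $B\le d$ samples, padding the last with ignored samples. Let $\Pi_b$ list the states on entering and leaving block $b$ in all passes, and let $\Pi=(\Pi_b)_b$. The entropy of $\Pi_b$ is at most $H:=2pm$.

Let $\partial_j$ be the derivative along the rotation with $\partial_ja_0=a_j$ and $\partial_ja_j=-a_0$. Put

$$\mathcal I=\sum_jE\big(\partial_j\log[\pi(A)\Pr(\Pi\mid A)]\big)^2,\qquad \rho=E\,\hat a^Ta_0 .$$

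We have $\sum_j\partial_j(\hat a^Ta_j)=-d\,\hat a^Ta_0$. Integration by parts and the Cauchy–Schwarz inequality give $d^2\rho^2\le\mathcal I\,E\sum_{j\ge1}(\hat a^Ta_j)^2$. Hence

$$E|\hat a-a_0|^2\ge(1-\rho)^2+d^2\rho^2/\mathcal I\ge d^2/(\mathcal I+d^2).\tag{7}$$

The prior contributes at most $16E(a_0^Te_0-7/8)^{-2}\le Cd^2$ to $\mathcal I$, because the Haar density of $a_0^Te_0$ is proportional to $(1-t^2)^{(d-2)/2}$.

For one block, let $y\in\mathbb R^B$ hold the wanted source and $S\in\mathbb R^{B\times d}$ the others. Its score in direction $j$ is $F_j-L_j$, where

$$F_j=\sum_ty_t\varphi_j(S_{tj}),\qquad L_j=\sum_t\varphi_0(y_t)S_{tj}.$$

Prescribing $\Pi$ means requiring each block to map its entry states to its exit states. This is a product event, so the blocks are independent given $(A,\Pi)$. The score of $\Pi$ is therefore the sum over blocks of

$$\xi_{bj}=E[F_j-L_j\mid A,\Pi_b].$$

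These terms are orthogonal. Indeed, $E\xi_{bj}\xi_{b'j}$ equals the correlation of the full scores of two independent blocks.

Given $a_0$, identify $a_0^\perp$ with $\mathbb R^d$. The unwanted columns form a Haar matrix $O=[o_1,\dots,o_d]$, and the block consists of $y$ and $X=SO^T$. Let $\mathcal F$ be generated by $A$, $y$, $\Pi_b$ and $\varphi_0(y)^TX$. Then $L_j$ is $\mathcal F$-measurable and $EL_jF_j=0$, so

$$E\xi_{bj}^2\le B\gamma_0+E\big(E[F_j\mid\mathcal F]\big)^2 .$$

By (7), it suffices to choose $B$ so that

$$\frac1{Bd}\sum_jE\big(E[F_j\mid\mathcal F]\big)^2\le\varepsilon(\beta).\tag{8}$$

The left side is always at most $\max_j\gamma_j$, and the infimum in (6) is at least $\min\{1,\beta\}$. We may thus assume that $\beta$ is small. Since $\beta\ge1/N$, this makes $d$ large.

### 3.2. A Gaussian representation of the score

Choose $\sigma>0$ so that each unwanted source can be written as $U+\sigma Z$ with $U=U^0+\sigma Z^0$. Here $Z,Z^0$ are standard Gaussian, and $U^0,Z^0,Z$ are independent.

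**Lemma 1** *For each $\delta>0$ there is a bounded $h_j$, with $Eh_j(U)=0$, such that $E[h_j(U)Z\mid s_j]$ is within $\delta$ of $\varphi_j(s_j)$ in $L^2$. Under A2, equality holds for a bounded Lipschitz $h_j$.*

*Proof:* Suppose $f(s_j)\in L^2$ is orthogonal to all these conditional expectations. Since $U$ has a positive density, $E[f(u+\sigma Z)Z]$ is constant for almost all $u$. Take $u_0$ with $f(u_0+\sigma Z)\in L^2$. The entire function $t\mapsto Ef(u_0+\sigma t+\sigma Z)$ then has constant derivative. Its derivatives at zero are the Hermite coefficients of $f(u_0+\sigma\,\cdot)$. So $f$ is affine and hence orthogonal to $\varphi_j$. This proves the first claim.

Under A2, write $U=W+\rho Z'$ with $W$ bounded and centred and $Z'$ standard Gaussian. Let $q$ be the density of $U$. Its Stein kernel is

$$\tau(u)=\frac1{q(u)}\int_u^\infty tq(t)\,dt=\rho^2+\frac{E[W\,1_{U>u}]}{q(u)} .$$

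Mills' inequality, with $EW=0$ for negative $u$, gives $\tau(u)=\rho^2+O(1/(1+|u|))$. Also $-q'/q=u/\rho^2+O(1)$. Therefore $\tau'=-u-\tau q'/q$ is bounded.

Put $h_j=(1-\sigma^2-\tau)/\sigma$, which is centred. For a test function $f$,

$$E[h_j(U)Zf(s_j)]=E[(1-\sigma^2-\tau(U))f'(s_j)]=E[f'(s_j)-s_jf(s_j)] .\qquad\square$$

Apply the decomposition to every entry of $S$. Then

$$X=V+\sigma G,\qquad V=UO^T,\qquad G=ZO^T .$$

Let $\mathcal B$ be generated by $A,y,U^0,Z^0$ and the other blocks. The matrix $G$ is standard Gaussian and independent of $\mathcal B$. Put

$$\Omega=(a_0,y,V),\qquad \mathcal M=(\Pi_b,\ \varphi_0(y)^TG).$$

Regard $B\times d$ matrices as vectors, and let $\bar G$ and $\Sigma$ be the mean and covariance of $G$ given $(\mathcal B,\mathcal M)$.

Prescribing $\Pi_b$ imposes one condition on the block and a separate condition on the remaining data. The block is a function of $(\Omega,G)$. Consequently, $\bar G$ and $\Sigma$ *depend only on* $(\Omega,\mathcal M)$.

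Fix $T\ge0$ and define

$$b_j=\big(y_t1_{|y_t|\le T}\,h_j(U_{tj})\big)_{t\le B},\qquad \Phi_j=b_jo_j^T .$$

Then $\langle G,\Phi_j\rangle=\sum_t(b_j)_tZ_{tj}$. By Lemma 1, its conditional expectation given $A$ and all the sources approximates $F_j$. The field $\mathcal F$ is contained both in the field of that conditioning and in the field of $(\mathcal B,\mathcal M)$. Jensen's inequality therefore gives

$$E\big(E[F_j\mid\mathcal F]\big)^2\le2E\langle\bar G,\Phi_j\rangle^2+CB\big(\delta^2+E[s_0^21_{|s_0|>T}]\big).\tag{9}$$

### 3.3. A decoupling inequality

**Lemma 2** *Let $\mathcal G\subset\mathcal B$ be a $\sigma$-field for which $\Omega$ is measurable. Let $\Theta_j$ be bounded and $\mathcal B$-measurable. Let $\Theta'_j$, possibly defined on a larger space, be independent of $\mathcal M$ given $\mathcal G$, with $\sum_jE[\Theta_j'\Theta_j'^T\mid\mathcal G]\preceq KI$. Then*

$$\sum_jE\langle\bar G,\Theta_j\rangle^2\le2\sum_jE|\Theta_j-\Theta_j'|^2+K(2d+8H).$$

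*Proof:* Let $Q=I-\min(\Sigma,2)$, defined through eigenvalues, so that $\|Q\|\le1$. Since $E\langle G,\Theta\rangle^2=E|\Theta|^2$,

$$E\langle\bar G,\Theta\rangle^2=E\,\Theta^T(I-\Sigma)\Theta\le E\,\Theta^TQ\Theta\le E\,\Theta'^T(Q+Q^2)\Theta'+2E|\Theta-\Theta'|^2 .$$

Now $Q+Q^2=I-\Sigma+f(\Sigma)$ with $f(t)=\min\{(t-1)^2,|t-1|\}$. As $E[GG^T\mid\mathcal G]=I$,

$$E[Q+Q^2\mid\mathcal G]=E[\bar G\bar G^T+f(\Sigma)\mid\mathcal G]\succeq0 .$$

Given $\mathcal G$, the matrix $Q$ is independent of each $\Theta_j'$. The sum of the quadratic forms is thus at most $K\,E[|\bar G|^2+\operatorname{tr}f(\Sigma)]$.

The vector $\varphi_0(y)^TG$ reveals at most $d$ Gaussian coordinates, which contribute at most $2d$. On the other coordinates, the conditional law has average divergence at most $H$ from the standard Gaussian. By the maximum entropy property, a law with mean $z$ and covariance eigenvalues $t_l$ has divergence at least $\frac12[|z|^2+\sum_l(t_l-1-\log t_l)]$. Since $f(t)\le4(t-1-\log t)$, these coordinates contribute at most $8H$. $\square$

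We obtain the $\Theta_j'$ by transport. Every $\mathcal B$-measurable $\Xi$ satisfies $I(\Xi;\mathcal M\mid\mathcal G)\le H$, because $\varphi_0(y)^TG$ is independent of $\mathcal B$ given $\mathcal G$.

Suppose that, on an event $\mathcal E\in\mathcal G$, the law of $\Xi$ given $\mathcal G$ is at most $2\nu'$, where $\nu'$ is a $\mathcal G$-measurable law satisfying $T_2(K')$. Couple the law of $\Xi$ given $(\mathcal G,\mathcal M)$ optimally with $\nu'$. This produces $\Xi'$ with conditional law $\nu'$, independent of $\mathcal M$ given $\mathcal G$, such that

$$E[1_{\mathcal E}|\Xi-\Xi'|^2]\le K'(H+1).\tag{10}$$

The projection of $o_j$ on the row space of $V$ is $V^+U_j$, where $V^+$ is the pseudoinverse and $U_j$ is column $j$ of $U$. Write $o_j=V^+U_j+o_j^\perp$, and correspondingly $\Phi_j=\Phi_j^\parallel+\Phi_j^\perp$. Take $B\le d/2$.

For the perpendicular part, let $\mathcal G$ be generated by $\Omega$, $U$ and $\det O$. Given $\mathcal G$, the restriction of $O$ from $\ker U$ to $\ker V$ is Haar on a copy of $SO(d-B)$. By (10) there are decoupled copies $o_j'$ with

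$$\sum_jE|o_j^\perp-o_j'|^2\le C(H+1)/d,\qquad E[o_j'o_j'^T\mid\mathcal G]\preceq(2/d)I .$$

Outside a $\mathcal G$-measurable event of probability $Ce^{-cd}$, we have $\sum_jb_jb_j^T\preceq C_\delta T^2d\,I$. Set $\Theta_j'=b_jo_j'^T$ outside that event and $\Theta_j'=0$ on it. Since $|b_j|^2\le C_\delta T^2B$, Lemma 2 gives

$$\sum_jE\langle\bar G,\Phi_j^\perp\rangle^2\le C_\delta T^2(H+d).\tag{11}$$

For the parallel part, $\sum_j|V^+U_j|^2=B$, so

$$\sum_jE\langle\bar G,\Phi_j^\parallel\rangle^2\le\sum_jE|\Phi_j^\parallel|^2\le C_\delta T^2B^2.\tag{12}$$

With $B=\lceil\sqrt\beta\,d\rceil$, the left side of (8) is at most $C_\delta T^2\sqrt\beta+C\delta^2+CE[s_0^21_{|s_0|>T}]$. Taking the infimum over $\delta$ and $T$ proves the first part of Theorem 1.

### 3.4. Linear dependence on the budget

To reach (6) we need blocks of length proportional to $d$, and then (12) is too weak. The matrix $V$ reveals $UU^T$, so we must control $U$ given its Gram matrix.

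**Lemma 3** *Let $q$ be the density of a bounded variable plus an independent nondegenerate Gaussian. There are $\epsilon_0,C>0$, depending only on $q$, with the following property. Every law $\nu\propto e^{w(u)}\prod_lq(u_l)$ with $w$ smooth and $\|\nabla^2w\|\le\epsilon_0$ has Poincaré constant at most $C$ and satisfies $T_2(C)$.*

*Proof:* We combine Helffer's argument (see [19]) with stochastic localization (see [20]). The function $-\log q$ is a positive quadratic plus a Lipschitz function, and its second derivative is bounded in modulus by some $L$. Smoothing the Lipschitz part writes it as a uniformly convex function plus a bounded one.

For $t\ge0$, let $\nu_{t,z}\propto e^{z^Tu-t|u|^2/2}\nu$, with potential $v$. For small $\epsilon_0$, all its one-dimensional conditional laws have spectral gap at least a fixed $\lambda_0>0$. The off-diagonal part of $\nabla^2v$ has norm at most $2\epsilon_0$. For the diffusion generator $\mathcal L$ of $\nu_{t,z}$, Bochner's identity gives

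$$E(\mathcal Lf)^2\ge\sum_lE\big[(\partial_{ll}f)^2+v_{ll}(\partial_lf)^2\big]-2\epsilon_0E|\nabla f|^2\ge(\lambda_0-2\epsilon_0)E|\nabla f|^2 .$$

All the $\nu_{t,z}$ therefore have bounded Poincaré constant. Their covariances are bounded, so their means are uniformly Lipschitz in $z$.

Let $z_t$ be $tu$ plus a Brownian motion, with $u\sim\nu$. The law of $u$ given the path up to time $t$ is $\nu_{t,z_t}$. Thus $z_t$ solves a stochastic equation whose drift is the mean of $\nu_{t,z_t}$. By Grönwall's inequality, its value at $t_0=L+2$ is a Lipschitz image of Wiener measure, and so satisfies $T_2(C)$.

The potential of $\nu_{t_0,z}$ has Hessian at least $I$. This law therefore satisfies $T_2(2)$ and is $1$-Lipschitz in $z$ for $W_2$.

Now start instead from $u\sim\mu$. The chain rule splits $D(\mu\|\nu)$ into the divergence between the two laws of $z_{t_0}$ and the average divergence between the conditional laws of $u$. Coupling first $z_{t_0}$ and then $u$ gives $W_2^2(\mu,\nu)\le C\,D(\mu\|\nu)$. $\square$

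Assume A2. Take $\delta=0$ and $B=\lfloor\alpha d\rfloor$, where $\alpha$ is a small constant chosen below. Divide the columns into at most $C$ groups, each having a common law and at most $B$ members. We prove for each group $J$ that

$$\sum_{j\in J}E\langle\bar G,\Phi_j^\parallel\rangle^2\le CT^2(H+d).\tag{13}$$

Together with (9) and (11), this gives (6).

*Step 1: an explicit conditional law.* Choose a subspace of dimension $d-2B$ in $\ker U^0_{J^c}$, as a measurable function of $U^0_{J^c}$. On this subspace $U_{J^c}$ is purely Gaussian. Hence

$$UU^T=\Gamma+\Gamma',\qquad\Gamma=U_JU_J^T+\sigma^2W,$$

where $W$ is Wishart with $d-2B$ degrees of freedom, $\Gamma'\succeq0$, and $U_J,W,\Gamma'$ are independent.

Let $\mathcal G$ be generated by $\Omega,\Gamma,\Gamma'$. The law of $V$ given $(U^0,Z^0)$ depends only on $UU^T$. So the law $\nu$ of $U_J$ given $\mathcal G$ is its law given $\Gamma$. Put $\ell=d-3B-1$. The Wishart density gives

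$$\nu(u)\propto\prod_{t,j}q(u_{tj})\,\exp\Big\{\tfrac12\operatorname{tr}u^T(\sigma^{-2}I-\ell\,\Gamma^{-1})u+\tfrac\ell2\sum_lf(\varsigma_l)\Big\}.\tag{14}$$

Here $\varsigma_l$ are the singular values of $\Gamma^{-1/2}u$, and $f(t)=\log(1-t^2)+t^2\le0$, with $f=-\infty$ for $|t|\ge1$.

*Step 2: a regular majorant.* Fix a small $\eta$. Multiply $f$ by an even smooth cutoff with values in $[0,1]$, equal to one on $[-\eta,\eta]$ and zero outside $[-2\eta,2\eta]$. This gives $f_\eta\ge f$ with $|f_\eta''|\le C\eta^2$. Let $\nu'$ be the law (14) with $f_\eta$ in place of $f$.

Put $R=\eta\sigma\sqrt\ell/4$, and let $\mathcal E\in\mathcal G$ be the event

$$\|\Gamma/(\ell\sigma^2)-I\|\le\eta,\qquad\nu(\|u\|\le R)\ge1/2 .$$

If $\alpha$ is small in terms of $\eta$, the matrix bounds of Section 2 and Markov's inequality give $\Pr(\mathcal E^c)\le Ce^{-cd}$.

The functions $C\eta^2t^2\pm f_\eta(t)$ are even and convex, so their sums over singular values are convex functions of the matrix. On $\mathcal E$, the modified exponent in (14) therefore has Hessian norm at most $C\eta$. We fix $\eta$ so that Lemma 3 applies to $\nu'$.

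The unnormalized densities of $\nu$ and $\nu'$ agree on $\{\|u\|\le2R\}$. Hence $\nu'(R<\|u\|\le2R)\le\nu'(\|u\|\le R)$. The Poincaré inequality for $\min\{1,(\|u\|-R)_+/R\}$ then yields

$$\nu'(\|u\|\le R)\,\nu'(\|u\|>2R)\le CR^{-2}\nu'(\|u\|\le R).$$

So $\nu'(\|u\|>2R)\le1/2$ for large $d$. Comparing normalizing constants, we get $\nu\le2\nu'$. By (10) there is a decoupled copy $U'\sim\nu'$ with

$$E[1_{\mathcal E}|U_J-U'|^2]\le C(H+1).\tag{15}$$

*Step 3: centring.* Write $h$ for the common function $h_j$ of the group. The law $\nu'$ is invariant under column permutations. The conditional means $\bar u$ of $U_j'$ and $\bar h$ of $h(U_j')$ therefore do not depend on $j$. Jensen's inequality, (15) and the independence of the centred columns $U_j$ give

$$|J|\,E[1_{\mathcal E}|\bar u|^2]\le\frac1{|J|}E\Big[1_{\mathcal E}\Big|\sum_{j\in J}U_j'\Big|^2\Big]\le C(B+H).\tag{16}$$

The same bound holds for $\bar h$.

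Let $Y=\operatorname{diag}(y_t1_{|y_t|\le T})$. On $\mathcal E$, define

$$\Psi_j=Y\big(h(U_j')-\bar h\big)\big(V^+(U_j'-\bar u)\big)^T,\qquad\Theta_j'=\Psi_j-E[\Psi_j\mid\mathcal G],$$

and put $\Theta'_j=0$ elsewhere. On $\mathcal E$ we have $\|V^+\|^2\le\|\Gamma^{-1}\|\le C/d$. Also $|V^+U_j|\le1$ and $|h(U_j')-\bar h|^2\le CB$. Changing one factor at a time, we obtain

$$|\Phi_j^\parallel-\Psi_j|^2\le CT^2\big(|U_j-U_j'|^2+|\bar u|^2+|\bar h|^2\big).$$

By the Poincaré inequality, $U_j'$ and $h(U_j')$ have conditional covariances of bounded norm. Their cross-covariance thus has squared Frobenius norm at most $CB$, which gives $|E[\Psi_j\mid\mathcal G]|^2\le CT^2$. With (15), (16) and the bound on $\Pr(\mathcal E^c)$,

$$\sum_{j\in J}E|\Phi_j^\parallel-\Theta_j'|^2\le CT^2(H+d).$$

Finally, for any fixed matrix $\Lambda$, the Poincaré inequality and the same covariance bounds give

$$\operatorname{Var}_{\nu'}\big[(h(U_j')-\bar h)^T\Lambda(U_j'-\bar u)\big]\le C|\Lambda|^2 .$$

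Hence $E[\Theta_j'\Theta_j'^T\mid\mathcal G]\preceq(CT^2/d)I$. Lemma 2 with $K=CT^2$ proves (13) and completes the proof of Theorem 1. $\square$

## 4. AN EXTRACTION ALGORITHM WITH ADJUSTABLE MEMORY

Assume A1–A3 and $n\ge N^C$ with $C$ large. The algorithm has two parameters: an integer $M\ge0$ with $pM\le N^2$, and a precision $\Delta\in[1/N,c]$. The symbol $\tilde O$ hides fixed powers of $N\log n$. Unless stated otherwise, numbers are stored with $O(\log n)$ bits, which makes rounding errors and overflow probabilities smaller than $n^{-10}$.

**Finding a column.** We use the classical cumulant fixed-point iteration (compare [21]). Each source is non-Gaussian and determined by its moments, so it has a nonzero cumulant of some order $r\ge3$. Choose such an order for the law being sought, and let $\kappa_j$ be the cumulants of that order. From a random unit vector, iterate and normalize

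$$w\leftarrow\operatorname{Cum}(x,w^Tx,\dots,w^Tx)=\sum_j\kappa_j(a_j^Tw)^{r-1}a_j .\tag{17}$$

Each step uses $k\ge\sqrt n$ fresh samples and $O(N)$ running sums. Its error is $\tilde O(k^{-1/2})$, except with probability $n^{-20}$.

Put $v_j=|\kappa_j|^{1/(r-2)}|a_j^Tw|$. Let $v_*$ be the largest of these, and let $\varrho$ be the ratio of the second largest to $v_*$. One step gives

$$\varrho_{\rm new}\le\varrho^{r-1}+\tilde O(k^{-1/2})/v_*^{r-1}.$$

With $\zeta=k^{-1/(4r)}$, the start satisfies $v_*\ge\zeta$ and $\varrho\le1-\zeta$, except with probability $\tilde O(\zeta)$. From the first step on, $v_*\ge c/\sqrt N$. After $O(\log n)$ steps, $w$ is therefore within $\tilde O(k^{-1/2})$ of the initially leading column, up to sign.

Each column with $\kappa_j\ne0$ leads with probability at least $N^{-O(1)}$, by the Gaussian tail estimate at level $C\sqrt{\log N}$. Columns with the same law lead equally often. The test $|w^Te_i|>2/3$ recognizes wanted column $i$, and $w^Te_i$ gives its sign. Finitely many sample moments recognize an unwanted law and, if it is asymmetric, its sign. (We identify unwanted laws that are reflections of each other.)

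With $\tilde O(1)$ restarts we can thus find any prescribed wanted column. By first drawing a law according to its multiplicity, we can also find a uniformly random unwanted column.

**Pilots.** Let $\delta=1/(16r)$, with $r$ the largest order used. At the start of the first pass, find each wanted column with $k=n^{1-\delta}$. Repeat a constant number of times and keep a result close to a majority of the others. Except with probability $n^{-10}$, this gives unit vectors $w_i$ with

$$|w_i-a_i|=\tilde O(n^{-1/2+\delta/2}).\tag{18}$$

**Helpers.** Find a random unwanted column $a_j$ with $k=\sqrt n$. Round its coordinates independently and without bias to multiples of $\Delta/\sqrt N$. The result $b$, together with the label of its law, is a *helper*. It takes $O(N\log(1/\Delta))$ bits, since the ball of radius two contains at most $(C/\Delta)^N$ grid points.

**Accumulation.** Reserve $\tilde O(n^{3/4})$ samples at the end of the record. Divide those between the pilot segment and the reserve into $\lfloor n^{1/4}\rfloor$ equal epochs. In every pass, the first $\tilde O(\sqrt n)$ samples of each epoch are used to draw $M$ new helpers. Each epoch thus receives $pM$ helpers $(j_l,b_l)$ in total.

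By A3, choose $f_i$ within $N^{-2}$ of $\varphi_i$ with $E[s_if_i(s_i)]=0$. Put $\lambda=pM/(d+pM)$ and $Q_w=I-ww^T$. Over the remaining samples of the epochs, accumulate the average $\bar\Psi_i$ of

$$\Psi(x;w)=f_i(w^Tx)\,Q_wx-(1-\lambda)(w^Tx)\sum_{l=1}^{pM}\varphi_{j_l}(b_l^TQ_wx)\,Q_wb_l\tag{19}$$

at $w=w_i$. Each pass supplies its own $M$ terms of the sum. The first term is the one-output natural gradient of the likelihood index in [1, 4], with the score smoothed and its linear part removed. For a symmetric law, the sign of a helper does not affect (19).

**Correction.** In the last pass, use the reserve for one Newton correction. Start from $z=0$ and repeat

$$z\leftarrow z+c\,Q_{w_i}(\bar\Psi_i-\hat Jz)\tag{20}$$

$O(\log n)$ times. Here $\hat Jz$ estimates the mean derivative of (19) along $z$. Each estimate averages over $\lfloor n^{1/4}\rfloor$ fresh helpers, used one at a time on $\sqrt n$ fresh samples, with the sum in (19) replaced by $pM$ times a single term. The output $\hat a_i$ is the projection of $w_i-z$ on the unit ball.

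## 5. ASYMPTOTIC ACCURACY

**Theorem 2** *Assume A1–A3, $N\ge C$ and $n\ge N^C$. The algorithm of Section 4 uses $p$ passes and at most $CN(P\log n+M\log(1/\Delta))$ bits. For all admissible $A$ and all $i\le P$,*

$$n\,E|\hat a_i-a_i|^2\le\frac{P-1}{\gamma_i}+\sum_{j>P}\frac1{\gamma_i+\lambda\gamma_j}+C\Delta\lambda N+\frac CN .\tag{21}$$

*Proof:* Call a helper *ideal* if $j$ is exactly uniform and $b=a_j+\xi$ is a rounding of the exact column. Using the same random starts and rounding coins, couple the actual helpers with independent ideal ones. Each pair differs, apart from an irrelevant sign, with probability $\tilde O(n^{-2\delta})$. For an ideal helper, given $j$ and a unit vector $\theta$,

$$E\xi=0,\quad|\xi|\le\Delta,\quad E(\theta^T\xi)^2\le\Delta^2/N,\quad E(\theta^T\xi)^4\le3\Delta^4/N^2 .\tag{22}$$

We work on $a_i^\perp$ and replace $b,\xi$ by their projections, which preserves (22). By A2, each unwanted $\varphi_j$ has bounded first and second derivatives. Put

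$$J_0=\gamma_iI+\lambda\sum_{j>P}\gamma_ja_ja_j^T .$$

*Mean and derivative.* Since $s_i$ is independent of $Q_{a_i}x$, we have $E_x\Psi(x;a_i)=0$ for *every* choice of helpers. The mean derivative at $a_i$, averaged over ideal helpers, is

$$J=E[f_i\varphi_i]\,I+\lambda d\,E[bv^T],\qquad v=E_x[\varphi_j'(b^Tx)]\,b-E_x[\varphi_j(b^Tx)\,x].$$

Here $a_j^Tv=\gamma_j+O(\Delta)$. For $l\ne j$, a Taylor expansion in $s_l$ gives $a_l^Tv=O((a_l^T\xi)^2)$. For unit $\theta$, (22) then implies $E(\theta^T(v-\gamma_ja_j))^2\le C\Delta^2/N$. Also $E(\theta^Ta_j)^2\le1/d$. The Cauchy–Schwarz inequality gives

$$\|J-J_0\|\le C(\lambda\Delta+N^{-2}).\tag{23}$$

*Covariance.* At $w=a_i$ the two terms of (19) are uncorrelated, because $E[s_if_i(s_i)]=0$. Without rounding, the helper sum is $\sum_jk_j\varphi_j(s_j)a_j$, where $k_j$ is binomial and $(1-\lambda)^2Ek_j^2\le\lambda$. The covariance of $\Psi$ would then be at most $J_0+CN^{-2}I$.

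Rounding changes each term of the sum by

$$\chi=\big(\varphi_j(s_j+\xi^Tx)-\varphi_j(s_j)\big)b+\varphi_j(s_j)\xi .$$

By (22), $E|\chi|^2\le C\Delta^2$ and $|E[\chi\mid x]|\le C\Delta|x|/N$. These changes are independent given $x$. The change in $\Psi$ therefore has mean square at most

$$C\Delta^2(1-\lambda)^2\big(pM+(pM)^2/N\big)\le C\Delta^2\lambda N .$$

The unrounded helper term has mean square at most $C\lambda N$. So the covariance changes by at most $C\Delta\lambda N$ in trace norm. With (23),

$$E|J^{-1}\Psi(x;a_i)|^2\le\operatorname{tr}J_0^{-1}+C\Delta\lambda N+C/N .\tag{24}$$

*Expansion.* Condition on pilots satisfying (18), and put $\theta=Q_{a_i}w_i$. Let $\Psi^*$ be the average of $\Psi(x;a_i)$ with ideal helpers over the accumulation samples. There are $n'=n(1-\tilde O(n^{-\delta}))$ such samples, and they are independent of all pilots and helpers.

The difference $\bar\Psi_i-\Psi^*-J\theta$ has four parts, with the following $L^2$ norms.

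- The Taylor remainder is $\tilde O(|\theta|^2)$.
- The sampling fluctuation of the derivative contributes $\tilde O(|\theta|n^{-1/2})$.
- Helper failures and the averaging over epochs affect the derivative term by $\tilde O(|\theta|(n^{-\delta}+n^{-1/8}))$.
- Helper failures affect the value at $a_i$ by $\tilde O(n^{-1/2-\delta})$, since they cause no bias.

All four are $\tilde O(n^{-1/2-\delta/2})$.

By (23), iteration (20) with the exact $J$ is a contraction. Each $\hat J$ is fresh and has $L^2$ error $\tilde O(n^{-\delta})$, which includes the effect of working on $w_i^\perp$ instead of $a_i^\perp$. Consequently

$$w_i-z-a_i=-J^{-1}\Psi^*+\tilde O(n^{-1/2-\delta/2})$$

in $L^2$. The terms of $\Psi^*$ are uncorrelated, so $E|J^{-1}\Psi^*|^2$ is the left side of (24) divided by $n'$. For $n\ge N^C$ the remaining errors are absorbed in the last term of (21). So is the event of pilot failure, as the output is bounded. $\square$

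The two bounds combine into the main result.

**Theorem 3** *Assume A1–A3, $N\ge C$, $n\ge N^C$ and $m\ge CNP\log n$. Define $g_i$ by $R_i=(N-1)/(n(\gamma_i+g_i))$, and put $\bar\beta=\min\{1,pm/N^2\}$. Then*

$$c\bar\beta\le g_i\le C\bar\beta\log(e/\bar\beta).\tag{25}$$

*If source $i$ is bounded, then*

$$c\bar\beta\le g_i\le C\bar\beta .\tag{26}$$

*In particular, $g_i\to0$ if and only if $pm=o(N^2)$. If $pm/N^2\to\infty$ and $P=o(N)$, then $R_i$ is at most $1+o(1)$ times the Cramér–Rao bound (1).*

*Proof:* Theorem 1 gives $g_i\le C(\varepsilon(\beta)+P/N+N/n)$, and the last two terms are $O(\bar\beta)$. For $\beta\le1$, use (6) with $T^2=C\log(e/\beta)$, or with $T=\|s_i\|_\infty$ in the bounded case. For $\beta>1$, use the boundedness of $\varepsilon$.

Conversely, apply Theorem 2 with a small constant $\Delta$ and $M=\lfloor cm/N\rfloor$, using fewer passes or helpers if $pM>N^2$. Then $\lambda\ge c\bar\beta$, and (21) is at most $(N-1)/\gamma_i-c\lambda N$. Hence $g_i\ge c\bar\beta$.

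If $\beta\to\infty$, let $\Delta\to0$ slowly enough that the memory still allows $\lambda\to1$. The last claim then follows from (21). $\square$

## 6. EXAMPLES

Nonconstant bounded signals, such as images or digital symbols, satisfy A1–A3 when their orthogonal mixture is observed in white Gaussian noise. The noise is absorbed into the sources, which are then normalized. The density proportional to $(7-t^2)_+^2$ is an admissible bounded wanted source, to which (26) applies.

Suppose, in the setting of Theorem 3, that all the sources have the same law and $P=o(N)$. Then (2) is twice (1). A budget $pm=o(N^2)$ therefore costs asymptotically a factor of exactly two, about 3 dB. If the unwanted sources share a value $\gamma$, the factor is $1+\gamma/\gamma_i$. It is largest for a weakly non-Gaussian source hidden among strongly non-Gaussian ones.

One batch iteration of the algorithm in [1] is one pass that stores $O(NP)$ numbers. With words of $O(\log n)$ bits and $n/N\to\infty$, Theorem 1 confines it asymptotically to (2) whenever $pP\log n=o(N)$. No other index, step size or update rule with that cost can do better. The case $M=0$ of Theorem 2 reaches (2) in a single pass.

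## 7. CONCLUSIONS

We have related the accuracy of blind extraction to its cost. For bounded wanted sources under A1–A3, with long records and enough memory for the answer, the usable fraction of the information carried by the unwanted sources has order $\min\{1,pm/N^2\}$. Memory and passes are interchangeable at this level of precision. The impossibility of any asymptotic gain below the quadratic budget needs only A1, and so covers heavy-tailed sources.

Several limitations remain. The lower bound uses a Gaussian component in the unwanted sources. We do not know whether the logarithm in (25) is necessary. The algorithm assumes known laws and exact whitening, and the exponent in its sample size has not been optimized.
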